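\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Gradient Flow Can Generalize by Failing to Maximize the Margin}
\author{Claude}
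\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a homogeneous network that fits the data converges in direction to a KKT point of the max-margin problem. \citet{vardi} showed, on small constructed datasets, that this point need not be an optimum. We show that such suboptimality can be necessary for generalization. Our setting is depth-$2$ ReLU networks on the high-dimensional Gaussian XOR distribution, without label noise. With high probability, every global max-margin network, of any width, has test error at least $1/2$. In contrast, suppose that both layers are trained from a random initialization with a small first layer, and that the width is superlogarithmic and subexponential in the sample size. Then the limit of gradient flow attains only a $\sqrt3/2$ fraction of the maximum margin, and its test error tends to zero. In a polynomial range of the parameters this limit is not even a local optimum. Finally, when the dimension is large enough, exponential width makes gradient flow reach the global optimum, and generalization is lost.
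\end{abstract}

\section{Introduction}

A common explanation of generalization in overparameterized networks has two steps: gradient methods implicitly maximize the margin, and max-margin networks generalize. The second step is supported by margin-based analyses such as those of \citet{wei} and \citet{glasgow}. The first is supported by \citet{lyuli} and \citet{jitel}, who proved convergence in direction to a KKT point of the max-margin problem, and by \citet{chizat}, who obtained global optimality at infinite width under convergence assumptions.

\citet{vardi} exposed a gap in the first step: the KKT point may fail to be an optimum, even locally. Their examples have at most four training points and a few neurons. They proposed looking for assumptions that close the gap, with a view to explaining generalization through the margin. This leaves two questions. Does the gap occur for overparameterized, randomly initialized networks on natural random data? And would the network generalize better if the gap were closed?

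We answer both questions on the XOR cluster distribution, a standard test case for feature learning and for the benefits of margin maximization. The gap occurs with high probability, and closing it destroys generalization. Our results, for $n$ samples in dimension $d\gg n$ and networks of width $k$, are listed below and in Table~\ref{tab}.

\medskip
{\bf Max-margin networks:}
\begin{itemize}
\item For every $k\ge2$, all global optima of the max-margin problem compute the same function. It memorizes each class with a single neuron, and its test error is at least $1/2$.
\end{itemize}

{\bf Gradient flow at subexponential width:}
\begin{itemize}
\item If $\log n\ll k\le e^{o(n)}$, gradient flow on both layers converges in direction to a network with vanishing test error. Its margin is a $\sqrt3/2+o(1)$ fraction of the optimum.
\item If also $k\gg n$ and the dimension is polynomially large, this network is not a local optimum. A continuous path of strictly increasing margin leads from it to a network with test error at least $1/2$.
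\end{itemize}

{\bf Gradient flow at exponential width:}
\begin{itemize}
\item If $k\ge2^n$ and the dimension is large enough, the same algorithm converges in direction to a global optimum, and so fails to generalize.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & Optimality & Margin / optimum & Test error\\
\hline\hline
Max margin, $k\ge2$ (Thm.~\ref{thm:opt}) & Global & $1$ & $\ge1/2$\\
\hline
Flow, $\log n\ll k\le e^{o(n)}$ (Thm.~\ref{thm:main}) & Not global & $\to\sqrt3/2$ & $\to0$\\
\hline
Flow, $n\ll k\le e^{o(n)}$ (Thm.~\ref{thm:local}) & Not local & $\to\sqrt3/2$ & $\to0$\\
\hline
Flow, $k\ge2^n$ (Thm.~\ref{thm:wide}) & Global & $1$ & $\ge1/2$\\
\hline
\end{tabular}
\caption{Results under Assumption~\ref{ass}. Each of the last two rows needs an additional condition on the dimension. An output of zero counts as an error (see Remark~\ref{rem:ties}).}
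\label{tab}
\end{table}

For example, let the cluster means have squared norm $d^{0.8}$ and let the noise be $N(0,I_d)$. Gradient flow at width $n^2$ then succeeds for every diverging sample size $n=o(d^{0.2})$, however slowly it grows. Margin maximization fails for all of these sample sizes. For $n=\lfloor\log_2d\rfloor$ all four theorems apply: width $n^2$ generalizes, while width $d$ maximizes the margin and does not.

A global optimum is itself a KKT point, and has the largest possible margin. So in this setting the success of gradient flow cannot be explained by a bound that holds for all KKT points, or for all networks whose margin exceeds a threshold. It also cannot be explained by taking the width to infinity in the fully trained network.

The results concern high-dimensional data, a small first-layer initialization, and exact optima. We make no claim that nearly optimal networks fail, and we do not locate the transition between widths $e^{o(n)}$ and $2^n$.

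Section~\ref{sec:prelim} gives the setting and the closest prior results, and Appendix~\ref{app:related} covers other related work. Sections~\ref{sec:opt}--\ref{sec:wide} state the theorems with proof ideas. Full proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, and $x=y\pm z$ for $|x-y|\le z$. All parameters are functions of $d$, and asymptotic notation refers to $d\to\infty$. The notation $f\ll g$ means $f=o(g)$, and ``w.h.p.'' means with probability $1-o(1)$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

\paragraph{Data distribution.}
Let $\bmu_1,\bmu_{-1}\in\reals^d$ be orthogonal vectors with the same norm $\norm{\bmu}$. An example $(\bx,y)$ is generated by
\[
\bx=b\bmu_y+\bxi,\qquad y,b\text{ uniform in }\{\pm1\},\qquad \bxi\sim N(0,I_d),
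\]
with $y,b,\bxi$ independent. The training set $\{(\bx_i,y_i)\}_{i=1}^n$ is i.i.d. We assume the following throughout.

\begin{assumption}\label{ass}
$n\to\infty$ and $n\sqrt{d\log n}\ll\norm{\bmu}^2\ll d/n$.
\end{assumption}

The upper bound makes the inputs nearly orthogonal. The lower bound makes the cluster structure dominate the small correlations that remain.

\paragraph{Neural networks.}
We consider $\Phi(\btheta;\bx)=\sum_{j\in[k]}v_j\sigma(\inner{\bw_j,\bx})$, where $\sigma(z)=\max\{0,z\}$ and $\btheta$ collects all the $\bw_j$ and $v_j$. The test error is $\err(\btheta)=\Pr_{(\bx,y)}[y\Phi(\btheta;\bx)\le0]$.

\paragraph{Optimization problem and gradient flow.}
Let $\cl(\btheta)=\sum_i\ell(y_i\Phi(\btheta;\bx_i))$, where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. Gradient flow means a solution of $\dot\btheta\in-\partial^\circ\cl(\btheta)$, where $\partial^\circ$ is the Clarke subdifferential (see Appendix~\ref{app:clarke}). Solutions need not be unique, and our statements hold simultaneously for all of them. The weights are initialized independently by
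\begin{equation}\label{eq:init}
v_j(0)\text{ uniform in }\{\pm1/\sqrt k\},\qquad \bw_j(0)\sim N(0,\omega^2I_d),\qquad 0<\omega\le(kd)^{-10}.
\end{equation}

\paragraph{Convergence to a KKT point.}
The max-margin problem is
\begin{equation}\label{eq:mm}
\min_{\btheta}\tfrac12\norm{\btheta}^2\quad\text{s.t.}\quad y_i\Phi(\btheta;\bx_i)\ge1\ \text{ for all } i\in[n].
\end{equation}
The margin of $\btheta$ is $\min_iy_i\Phi(\btheta;\bx_i)/\norm{\btheta}^2$. At a KKT point some constraint is tight, so the margin is $\norm{\btheta}^{-2}$.

\begin{theorem}[\citealp{lyuli,jitel}]\label{thm:known}
If a gradient flow trajectory satisfies $\cl(\btheta(t_0))<\ell(0)$ for some $t_0$, then $\cl(\btheta(t))\to0$, $\norm{\btheta(t)}\to\infty$, and $\btheta(t)/\norm{\btheta(t)}\to\tilde\btheta/\norm{\tilde\btheta}$ for a KKT point $\tilde\btheta$ of Problem~\ref{eq:mm}.
\end{theorem}

Two works on XOR data are closest to ours. Both keep the second layer fixed. \citet{glasgow} study activations $\sigma^h$ and find a signal-to-noise threshold, at $n\norm{\bmu}^2\asymp d$ in our notation. Above it, near-max-margin networks generalize (for $1<h<2$). Below it, \emph{some} near-max-margin network fails. These results do not concern the training dynamics. \citet{xu} work below this threshold and allow label noise. They prove that gradient descent generalizes between steps $Cn^{0.01}$ and $\sqrt n$, and leave longer training open. The mechanism by which a neuron chooses a cluster, through an imbalance in its initial activations, is due to them. Their result leaves open that continued training moves toward the maximum margin and loses this structure. Theorem~\ref{thm:wide} shows that, with both layers trained, this happens at large width.

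\section{Max-margin networks}\label{sec:opt}

For $y\in\{\pm1\}$, let $\bu_y$ be the vector of least norm with $\inner{\bu_y,\bx_i}\ge1$ whenever $y_i=y$ and $\inner{\bu_y,\bx_i}\le0$ whenever $y_i\ne y$.

\begin{theorem}\label{thm:opt}
W.h.p.\ the following holds for all $k\ge2$. Problem~\ref{eq:mm} has a global optimum, and every global optimum $\btheta^*$ satisfies
\[
\Phi(\btheta^*;\bx)=\sigma(\inner{\bu_1,\bx})-\sigma(\inner{\bu_{-1},\bx})\ \text{ for all }\bx,
\qquad\text{and}\qquad \err(\btheta^*)\ge\tfrac12 .
\]
\end{theorem}

\begin{proof}[Proof idea (full proof in Appendix~\ref{app:opt})]
On nearly orthogonal inputs, a neuron of given norm that is active on $N$ examples can produce a total output proportional to $\sqrt N$. The most efficient neuron is therefore active on a whole class. A dual certificate shows that no other neuron can appear in an optimum. Since each class is symmetric about the origin, its single neuron is inactive on half of its test points.
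\end{proof}

\begin{remark}[Zero outputs]\label{rem:ties}
The bound $1/2$ holds for each class separately. Hence, if an output of zero is replaced by a fixed label, or by a coin toss with any bias, the error is still at least $1/4$.
\end{remark}

\section{Networks of subexponential width}\label{sec:main}

We now show that the limit of gradient flow generalizes on the same data.

\begin{theorem}\label{thm:main}
Suppose that $k\gg\log n$ and $\log k\ll n$. W.h.p.\ over the data and the initialization~\eqref{eq:init}, gradient flow converges to zero loss, and converges in direction to a KKT point $\tilde\btheta$ of Problem~\ref{eq:mm} with
\[
\err(\tilde\btheta)\le\exp\Big(-\frac{n\norm{\bmu}^4}{Cd}\Big)=o(1)
\qquad\text{and}\qquad
\frac{\norm{\btheta^*}^2}{\norm{\tilde\btheta}^2}=\frac{\sqrt3}{2}+o(1),
\]
where $\btheta^*$ is a global optimum.
\end{theorem}

\begin{proof}[Proof idea (full proof in Appendix~\ref{app:main})]
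Consider a neuron with $v_j>0$. Initially it is active on about half of each positive cluster. A small imbalance tilts it toward one of them, say the cluster at $\bmu_1$. It then becomes active on this whole cluster, while the inactive half of the cluster at $-\bmu_1$ is pushed further away. So the neuron covers three quarters of its class. This costs a factor $\sqrt{3/4}$ in the margin, and it also keeps the neuron correlated with $\bmu_1$.

The main difficulty is to show that \emph{every} neuron stays tilted \emph{forever}. Since both layers are trained, one neuron that came to cover its whole class could outgrow all the others, however small it was at the time. For a bounded number of doublings of $\norm{\btheta}$, we compare the flow with a system that has four kinds of neurons and preserves the tilt. At the end of this period the margin is nearly the best one available to neurons that cover three quarters of a class. The margin cannot decrease, and it increases at a definite rate whenever the loss gradient is spread unevenly over the examples. Hence the gradient is uneven only for a short total time, which is too short to reverse the tilt of any neuron.
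\end{proof}

The next theorem shows that the failure of local optimality found by \citet{vardi} is the typical outcome here.

\begin{theorem}\label{thm:local}
There is an absolute constant $C_1$ such that the following holds. Suppose that $k\gg n$, $\log k\ll n$ and $\norm{\bmu}^2\le d/n^{C_1}$. Then w.h.p.\ all but $o(k)$ neurons of the KKT point $\tilde\btheta$ in Theorem~\ref{thm:main} are zero, and $\tilde\btheta$ is not a local optimum of Problem~\ref{eq:mm}. Moreover, there is a continuous feasible path from $\tilde\btheta$ to a global optimum along which $\norm{\btheta}$ strictly decreases.
\end{theorem}

\begin{proof}[Proof idea (full proof in Appendix~\ref{app:local})]
Each surviving neuron imposes an approximate linear equation on the $n$ squared Lagrange multipliers, with coefficients given by its random initial activations. Only $o(k)$ of these equations can hold together. Two of the zero neurons can then be used to blend in the optimal network.
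\end{proof}

\section{Networks of exponential width}\label{sec:wide}

Finally, we show that when gradient flow has enough neurons to close the gap, it stops generalizing.

\begin{theorem}\label{thm:wide}
There is an absolute constant $C_2$ such that the following holds. Suppose that $k\ge2^n$ and $\norm{\bmu}^2\le d/n^{C_2\sqrt n}$. W.h.p.\ over the data and the initialization~\eqref{eq:init}, gradient flow converges to zero loss, and converges in direction to a global optimum $\tilde\btheta$ of Problem~\ref{eq:mm}. In particular, $\err(\tilde\btheta)\ge1/2$.
\end{theorem}

\begin{proof}[Proof idea (full proof in Appendix~\ref{app:wide})]
At this width, each class has a neuron that is active on all of it at initialization. We show that these two neurons never lose an example. They then force $\norm{\btheta}$ to grow at a rate that is possible only if the limiting margin is optimal.
\end{proof}

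\appendix

\section{Additional related work}\label{app:related}

\citet{lyu21} construct datasets on which small initialization leads leaky ReLU networks to a linear classifier with suboptimal margin. \citet{freikkt} prove generalization of leaky ReLU networks on nearly orthogonal data from the KKT conditions alone, which Theorem~\ref{thm:opt} rules out in our setting. \citet{freixor} analyze early-stopped gradient descent on XOR data with a stronger signal. \citet{ardeshir} show that minimum-norm interpolation is statistically suboptimal for parities, but the better estimator there is not the limit of gradient flow. In regression, \citet{boursier25} show that networks can benefit from failing to interpolate. In our setting all the networks being compared fit the data.

Two-neuron solutions appear for orthogonally separable data in \citet{phuong} and \citet{wang}, and the latter use convex duality, as we do in Theorem~\ref{thm:opt}. For the square loss on exactly orthogonal inputs, \citet{boursier22} obtain minimum norm from neurons that are initially active on a whole class. Theorem~\ref{thm:wide} uses the same idea.

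We also borrow several techniques. Expanding the weights in the training inputs follows \citet{cao} and \citet{kou}. Lemma~\ref{lem:early} is an integrated form of the loss-ratio argument of \citet{chatterji}. Lemma~\ref{lem:mono} is essentially the monotonicity lemma of \citet{lyuli}. The use of zero neurons to decrease the norm appears in \citet{haeffele} and \citet{vardi}.

\section{Preliminaries on non-smooth gradient flow}\label{app:clarke}

The Clarke subdifferential of a locally Lipschitz function at a point is the convex hull of the limits of its gradients along sequences tending to that point. A trajectory is locally absolutely continuous and satisfies the inclusion for almost every $t$. All differential relations below hold almost everywhere. Put
\[
z_{ji}=\inner{\bw_j,\bx_i},\qquad q_i=y_i\Phi(\btheta;\bx_i),\qquad \lambda_i=-\ell'(q_i)>0 .
\]
Neuron $j$ is \emph{active} on example $i$ if $z_{ji}>0$ and \emph{inactive} if $z_{ji}<0$. By the sum and chain rules,
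\begin{equation}\label{eq:flow}
\dot\bw_j=v_j\sum_i\lambda_iy_ig_{ji}\bx_i,\qquad \dot v_j=\sum_i\lambda_iy_i\sigma(z_{ji}),
\end{equation}
with $g_{ji}\in\partial\sigma(z_{ji})$. That is, $g_{ji}\in[0,1]$, and it equals $1$ in the active case and $0$ in the inactive case. It follows that $v_j^2-\norm{\bw_j}^2$ is constant \citep{du}, and that $\inner{\btheta,\dot\btheta}=2\sum_i\lambda_iq_i$. We also have $\frac{d}{dt}\cl=-\norm{\dot\btheta}^2$ \citep{davis,lyuli}. Similarly, a KKT point $\tilde\btheta$ of Problem~\ref{eq:mm} is feasible and has multipliers $\tilde\lambda_i\ge0$, which vanish on slack constraints, such that
\begin{equation}\label{eq:kkt}
\tilde\bw_j=\tilde v_j\sum_i\tilde\lambda_iy_i\tilde g_{ji}\bx_i,\qquad \tilde g_{ji}\in\partial\sigma(\inner{\tilde\bw_j,\bx_i}).
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary lemmas}

\paragraph{Rescaling.}
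Replace $\bx$ by $\bx/\sqrt d$ and $\btheta$ by $d^{1/4}\btheta$. This preserves $\Phi$, multiplies the objective of Problem~\ref{eq:mm} by a constant, and changes gradient flow only by a linear change of time. From now on $\bxi\sim N(0,I_d/d)$ and $\bw_j(0)\sim N(0,\omega^2\sqrt d\,I_d)$. We write $r$ for the new value of $\norm{\bmu_y}^2$, which is the original $\norm{\bmu}^2/d$. With a large absolute constant $C_0$, define
\[
\alpha=|v_j(0)|=\frac{d^{1/4}}{\sqrt k},\quad \rho=k\alpha^2=\sqrt d,\quad \delta=C_0\sqrt{\frac{\log n}{d}},\quad \epsilon=3\omega d^{3/4}\sqrt k,\quad \iota=kd^3\omega,\quad s_0=\frac{nd\epsilon}{\alpha}.
\]
Assumption~\ref{ass} says that
\[
n\delta\ll r\ll1/n .
\]
In particular $n\ll d^{1/4}$. Also, $\iota\le(kd)^{-7}$ and $s_0\ll1/n$. We always take $d$ sufficiently large, and in statements about gradient flow we assume $k\gg\log n$.

A \emph{cluster} is a pair $c=(y,b)$, and its \emph{twin} is $\bar c=(y,-b)$. Let $I_c=\{i:(y_i,b_i)=c\}$. Let $e_j=\mathrm{sign}\,v_j(0)$, and let $O_j=\{i:y_i=e_j\}$ be the set of examples that neuron $j$ \emph{owns}. Let $G$ be the Gram matrix of the inputs.

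\begin{lemma}\label{lem:random}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] For all $i,l,y,c$, we have $G_{il}=\one(i=l)+rb_ib_l\one(y_i=y_l)\pm\delta$, $|\inner{\bxi_i,\bmu_y}|\le\delta$ and $|I_c|=(1+o(1))n/4$. In particular $\norm{G-I}_F\le2nr=o(1)$.
\item[(b)] $\norm{\bw_j(0)}\le\epsilon/2$ and $0<|z_{ji}(0)|\le\epsilon$ for all $i,j$.
\item[(c)] For every $i$, at least $k/5$ neurons own $i$ and are initially active on it.
\end{enumerate}
Moreover, given data satisfying (a), the initial patterns $(\mathrm{sign}\,z_{ji}(0))_{i\in[n]}$ are i.i.d.\ over $j$. Their law is within $o(1)$ of uniform in total variation, and gives each pattern probability $2^{-n}e^{\pm o(n)}$.
\end{lemma}

\begin{proof}
Parts (a) and (b) are Gaussian and $\chi^2$ tail bounds, applied in (b) to $\sum_j\norm{\bw_j(0)}^2$. Given the data, $(z_{ji}(0))_i$ is a multiple of an $N(0,G)$ vector. The KL divergence of $N(0,G)$ from $N(0,I)$ is $O(\norm{G-I}_F^2)$, which gives the total variation bound. The eigenvalues of $G$ are $1+o(1)$. So, up to factors $e^{o(n)}$, its density is bounded above and below by those of $N(0,\lambda_{\max}(G)I)$ and $N(0,\lambda_{\min}(G)I)$. This gives the pattern probabilities. Part (c) follows from Hoeffding's inequality.
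\end{proof}

We work on this event from now on.

\paragraph{A change of time.}
Let $s(t)=\int_0^t\norm{\blam}_1$ and $p_i=\lambda_i/\norm{\blam}_1$, and write $p(S)=\sum_{i\in S}p_i$. Primes denote derivatives in $s$. Thus \eqref{eq:flow} holds for $\btheta'$ with $p_i$ in place of $\lambda_i$. We have $s\to\infty$, since otherwise $\btheta$ would be bounded and $\norm{\blam}_1$ bounded away from zero. Let $a_j=|v_j|$, and define
\begin{gather*}
\beta_{ji}(s)=\int_0^sa_jp_ig_{ji},\qquad A_j(s)=\int_0^sa_j,\qquad B_j=\sum_{i\in O_j}b_i\beta_{ji},\qquad \Lambda_i(s)=\int_0^sp_i,\\
R=\tfrac12\norm{\btheta}^2,\qquad \nu=\frac1R\sum_ip_iq_i,\qquad \bar q=\frac1n\sum_iq_i,\qquad q_{\min}=\min_iq_i .
\end{gather*}
The conservation law gives
\begin{equation}\label{eq:bal}
a_j^2=\norm{\bw_j}^2+\alpha^2-\norm{\bw_j(0)}^2\ge\norm{\bw_j}^2+\alpha^2/2 .
\end{equation}
Hence $v_j$ keeps the sign $e_j$, and $\bw_j=\bw_j(0)+\sum_ie_jy_i\beta_{ji}\bx_i$, where $\beta_{ji}\ge0$ and $\sum_i\beta_{ji}\le A_j$. The quantity $B_j$ measures the tilt of neuron $j$.

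\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] $|a_j'|\le2\norm{\bp}a_j$, \ $R'=2\nu R$, \ and \ $\nu R\le\bar q\le2R/\sqrt n$.
\item[(b)] If $i\in O_j$, then $z_{ji}'=\beta_{ji}'+rb_iB_j'\pm\delta a_j$. In particular $z_{ji}'\le a_j(p_i+2r)$, and
\begin{equation}\label{eq:z}
z_{ji}=z_{ji}(0)+\beta_{ji}+rb_iB_j\pm\delta A_j .
\end{equation}
\item[(c)] If $i\notin O_j$, then $\beta_{ji}\le2(\epsilon+\delta A_j)$ and $|z_{ji}|\le4(\epsilon+\delta A_j)$.
\item[(d)] For $s\le s_0$ we have $\norm{\bw_j}\le4\alpha s_0$ and $|q_i|\le1$, and both $np_i$ and $na_jp_i/\alpha$ are $1\pm\iota/n$.
\item[(e)] For $s\ge s_0$ we have $\epsilon\le\delta A_j$ and $\sigma(z_{ji})=\beta_{ji}\one(i\in O_j)\pm2rA_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $\sum_iz_{ji}^2\le(1+o(1))\norm{\bw_j}^2$ and $\sum_ja_j\norm{\bw_j}\le R$. The inequality $\nu R\le\bar q$ holds because $p_i$ is a decreasing function of $q_i$.

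(b) This is immediate from Lemma~\ref{lem:random}(a).

(c) Let $\beta^*=\max_{i\notin O_j}\beta_{ji}$, which is nondecreasing. For $i\notin O_j$ we have $z_{ji}=-\beta_{ji}\pm(\epsilon+nr\beta^*+\delta A_j)$. Since $\beta_{ji}$ increases only when $z_{ji}\ge0$, we get $\beta^*\le\epsilon+nr\beta^*+\delta A_j$. Both bounds follow.

(d) By (a), $a_j=\alpha(1\pm3s_0)$. Hence $\norm{\bw_j}\le\epsilon+3\alpha s_0\le4\alpha s_0$ and $|q_i|\le C\rho s_0\le Cknd^2\omega\ll\iota/n$. Now use that $\log(-\ell')$ is $1$-Lipschitz.

(e) We have $A_j\ge\alpha s_0/2=nd\epsilon/2$. Apply (b) and (c), with $|B_j|\le A_j$ and $\delta\ll r$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $Q=\ell^{-1}(\cl)$. Then $Q\le q_{\min}\le\nu R$. If $q_{\min}\ge\log(2n)$, then $\nu R\le Q+2\log(2n)$. If $Q>0$ at some time, then from that time on
\[
(Q/R)'\ge\norm{\btheta'-\nu\btheta}^2/R .
\]
\end{lemma}

\begin{proof}
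The first claim is clear. For $q\ge0$, both losses satisfy $e^{-q}/2\le-\ell'(q)\le\ell(q)\le e^{-q}$. So if $q_{\min}\ge\log(2n)$, then $\cl\le\ell(q_{\min}-\log(2n))$ and $\sum_ip_i(q_i-q_{\min})\le\sum_ip_i\log(2/p_i)\le\log(2n)$. This gives the second claim.

Since $-\ell'/\ell$ is nondecreasing and $q_i\ge Q$, we have $\norm{\blam}_1\ge-\ell'(Q)$. Thus $\cl'=-\norm{\blam}_1\norm{\btheta'}^2$ implies $Q'\ge\norm{\btheta'}^2$. The vector $\btheta'-\nu\btheta$ is orthogonal to $\btheta$, so $\norm{\btheta'}^2=2\nu^2R+\norm{\btheta'-\nu\btheta}^2$. Therefore
\[
(Q/R)'\ge2\nu(\nu-Q/R)+\norm{\btheta'-\nu\btheta}^2/R,
\]
and the first term is nonnegative while $Q>0$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $S\subseteq O_j$. Let $\bu$ be such that $\inner{\bu,\bx_i}$ is at least $1$ for $i\in S$, at least $0$ for $i\in O_j$, and at most $0$ for $i\notin O_j$. If neuron $j$ is active on all of $S$ throughout $[s_0,s]$, then
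\[
a_j(s)\ge\frac\alpha4\exp\Big(\frac1{\norm{\bu}}\int_{s_0}^sp(S)\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi=\inner{\bw_j,\bu}/\norm{\bu}$ and $\Psi=\psi+\sqrt{\psi^2+\alpha^2/2}$. By \eqref{eq:flow}, $\psi'\ge a_jp(S)/\norm{\bu}$. By \eqref{eq:bal}, it follows that $(\log\Psi)'\ge p(S)/\norm{\bu}$ and $\Psi\le2a_j$. Finally, $\Psi(s_0)\ge\alpha/2$ by Lemma~\ref{lem:basic}(d).
\end{proof}

\begin{lemma}\label{lem:early}
For every fixed $T\ge1$ there is a constant $C_T$ such that the following hold for $s\le T\sqrt n$.
\begin{enumerate}
\item[(a)] $\int_0^s\norm{\bp}\le C_T$, \ $a_j\le C_T\alpha$, \ and \ $s/(C_Tn)\le\Lambda_i\le C_Ts/n$.
\item[(b)] If $i\in O_j$ and $z_{ji}(0)>0$, then $z_{ji}(s)>0$.
\item[(c)] If $s\ge s_0$, then $q_{\min}\ge\rho s/(C_Tn)$.
\end{enumerate}
Consequently, $Q/R\ge1/(C\sqrt n)$ for all $s\ge\sqrt n$, and Theorem~\ref{thm:known} applies.
\end{lemma}

\begin{proof}
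Let $L$ be a constant, chosen below, and let $L_1=200e^{4L}$. Consider the maximal initial interval in $[0,T\sqrt n]$ on which $\int_0^s\norm{\bp}\le L$ and $\max_i\Lambda_i\le L_1\min_i\Lambda_i$. It contains $[0,s_0]$. We show that neither bound is attained.

On this interval, $a_j\le e^{2L}\alpha$ and $\Lambda_i\ge s/(L_1n)$. Hence $rA_j=o(\alpha\Lambda_i)$. As long as a pair $(j,i)$ as in (b) stays active, we have $\beta_{ji}\ge\alpha\Lambda_i/2$, and then $z_{ji}\ge z_{ji}(0)$ by \eqref{eq:z}. So the pair stays active. For $s\ge s_0$, Lemmas~\ref{lem:random}(c) and~\ref{lem:basic}(e) now give
\[
\rho\Lambda_i/40\le q_i\le2e^{4L}\rho\Lambda_i .
\]
If $\Lambda_i\ge(L_1/2)\Lambda_l$, then $q_i>q_l$, so $p_i<p_l$ and $\Lambda_i/\Lambda_l$ is decreasing. Thus the ratio never reaches $L_1$.

Since all $q_i\ge-1$, we have $\norm{\blam}_1\ge\cl/2$. Using Lemma~\ref{lem:random}(c) again,
\[
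(-\log\cl)'\ge\tfrac12\sum_j\norm{\bw_j'}^2\ge\tfrac14\sum_{j,i}a_j^2p_i^2g_{ji}^2\ge\rho\norm{\bp}^2/40 .
\]
We have $\cl(0)\le3n$. By Jensen's inequality and Lemma~\ref{lem:basic}(a), $\cl\ge n\ell(\bar q)\ge\frac n2e^{-2R/\sqrt n}$ and $R\le\rho e^{4T}$. Hence $\int\norm{\bp}^2\le Ce^{4T}/\sqrt n$, and Cauchy--Schwarz gives $\int\norm{\bp}\le C\sqrt Te^{2T}$. Choosing $L$ larger than this proves (a)--(c).

For the last claim, take $T=1$. At $s=\sqrt n$ we have $q_{\min}\ge\rho/(C\sqrt n)\gg\log n$ and $R\le C\rho$. Apply Lemma~\ref{lem:mono}, and note that $Q>0$ means $\cl<\ell(0)$.
\end{proof}

The last auxiliary lemma is used only for Theorems~\ref{thm:local} and~\ref{thm:wide}.

\begin{lemma}\label{lem:persist}
Let $W=C_3\sqrt n\log n$ for a large absolute constant $C_3$. Suppose that $\int_J\norm{\bp}\le\Gamma$ for every interval $J$ of length at most $2W$, and that $r\le\chi/4$, where $\chi=e^{-2\Gamma}/(2n^2)$. Then $\int_0^sa_jp_i\ge\chi A_j(s)$ for all $i,j,s$, and Lemma~\ref{lem:early}(b) holds for all $s$.
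\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a), $a_j$ varies by a factor of at most $e^{2\Gamma}$ on intervals of length $2W$. For $s\le\sqrt n+W$, Lemma~\ref{lem:early} gives $\int_0^sa_jp_i\ge\alpha\min\{s,\sqrt n\}/(Cn)$, while $A_j\le\alpha e^{2\Gamma}s$. This proves the bound for such $s$.

For $s\ge\sqrt n$ we have $\nu\ge1/(C\sqrt n)$. So $R$ is increasing there, and $R(s-W)\le R(s)/n^2$ for $s\ge\sqrt n+W$. Let $U_i^2=\sum_{j:\,i\in O_j}\sigma(z_{ji})^2$. By Cauchy--Schwarz and Lemma~\ref{lem:basic}(b),
\[
\frac{R(s)}{C\sqrt n}\le q_i(s)\le\sqrt{2R(s)}\,U_i(s),\qquad
U_i(s)\le\frac{2\sqrt{R(s)}}n+\sqrt{2R(s)}\int_{s-W}^s(p_i+2r).
\]
Since $rW\ll1/\sqrt n$, we obtain $\int_{s-W}^sp_i\ge1/(C\sqrt n)\ge W/n^2$. Hence $\int_Ja_jp_i\ge\chi\int_Ja_j$ for each interval $J\subset[\sqrt n,\infty)$ whose length is in $[W,2W]$. Partitioning $[\sqrt n,s]$ into such intervals gives the bound for all $s$.

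Finally, as long as a pair as in Lemma~\ref{lem:early}(b) stays active, $\beta_{ji}\ge\chi A_j\ge4rA_j$. So $z_{ji}\ge z_{ji}(0)$ by \eqref{eq:z}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We use only Lemma~\ref{lem:random}(a). The inputs are linearly independent, so $\bu_y$ exists. Its optimality conditions give $\bu_y=\sum_iyy_i\tau_i^y\bx_i$, where $\tau_i^y\ge0$ vanishes on slack constraints. With $\tau^*=\max_i\tau_i^y$, we have $yy_i\inner{\bu_y,\bx_i}=\tau_i^y\pm2nr\tau^*$. The constraint attaining $\tau^*$ is tight, so $\tau^*\le2$. It follows that $\tau_i^y=o(1)$ when $y_i\ne y$. When $y_i=y$, it follows that $\tau_i^y>0$, so $\inner{\bu_y,\bx_i}=1$ and $\tau_i^y=1+o(1)$. In particular $\norm{\bu_y}^2=\sum_{y_i=y}\tau_i^y=(1+o(1))n/2$. Define
\[
\lambda_i^*=\frac{\tau_i^{y_i}}{\norm{\bu_{y_i}}},\qquad
R^*=\sum_i\lambda_i^*=\norm{\bu_1}+\norm{\bu_{-1}}=(1+o(1))\sqrt{2n}.
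\]

We claim that for all $y$ and $\bw\neq\mathbf 0$,
\begin{equation}\label{eq:dual}
\sum_i\lambda_i^*yy_i\sigma(\inner{\bw,\bx_i})\le\norm{\bw},
\end{equation}
with equality only for positive multiples of $\bu_y$. Let $N=\{i:y_i=y,\ \inner{\bw,\bx_i}\le0\}$. When $y_i\ne y$ we have $0\le\tau_i^y/\norm{\bu_y}\le\lambda_i^*$, and so $\lambda_i^*\sigma(z)\ge z\tau_i^y/\norm{\bu_y}$ for all $z$. Hence the left side of \eqref{eq:dual} is at most $\inner{\bw,\bu_y-\sum_{i\in N}\tau_i^y\bx_i}/\norm{\bu_y}$. Moreover,
\[
\Big\|\bu_y-\sum_{i\in N}\tau_i^y\bx_i\Big\|^2=\norm{\bu_y}^2-2\sum_{i\in N}\tau_i^y+(1+o(1))\sum_{i\in N}(\tau_i^y)^2\le\norm{\bu_y}^2-|N|/2 .
\]
The claim follows by Cauchy--Schwarz.

By \eqref{eq:dual}, every feasible $\btheta$ satisfies
\[
R^*\le\sum_i\lambda_i^*y_i\Phi(\btheta;\bx_i)\le\sum_j|v_j|\norm{\bw_j}\le\tfrac12\norm{\btheta}^2 .
\]
The function in the theorem is feasible, and two balanced neurons realize it with $\frac12\norm{\btheta}^2=R^*$. So at every optimum all the inequalities are equalities. Then all constraints are tight, and each nonzero neuron has $\bw_j$ in the direction of $\bu_{\mathrm{sign}(v_j)}$. This determines the function.

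Finally, $y\Phi(\btheta^*;\bx)>0$ requires $\inner{\bu_y,\bx}>0$. Given $y$, the vectors $\bx$ and $-\bx$ have the same law, so this has probability $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a constant $M$. By Chebyshev's inequality, with probability at least $1-M^{-2}$ the sizes of twin clusters differ by at most $M\sqrt n$. We work on this event, and let $M\to\infty$ at the end. Constants in $O(\cdot)$ may depend on $M$ and on the constants $T,\eta$ below, while $C$ remains absolute. All estimates are uniform over neurons, examples, times and solutions.

\subsubsection{Every neuron chooses a cluster}

\begin{lemma}\label{lem:commit}
W.h.p.\ each neuron $j$ can be assigned a cluster $c$ with $I_c\subset O_j$, called its \emph{type}, with the following properties. Let $F_j=\{i\in I_{\bar c}:z_{ji}(0)<0\}$ and $S_j=O_j\setminus F_j$.
\begin{enumerate}
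\item[(a)] Neuron $j$ is inactive on $F_j$ throughout $[0,s_0]$. It is active on $S_j$ from a time $o(s_0)$ until $s_0$.
\item[(b)] $|S_j\cap I_{\bar c}|=(1+o(1))n/8$, and hence $|S_j|=(1+o(1))3n/8$.
\item[(c)] The number $k_c$ of neurons of type $c$ is at least $\pi_0k$, where $\pi_0=\pi_0(M)>0$. Each $i\in I_{\bar c}$ belongs to $S_j$ for $k_c/2\pm o(k)$ of them.
\end{enumerate}
\end{lemma}

\begin{proof}
By the pattern probabilities in Lemma~\ref{lem:random}, Hoeffding's inequality and $\log k\ll n$, w.h.p.\ every neuron is initially active on $(1+o(1))n/8$ examples of every cluster. This gives (b).

For (a), fix $j$ and drop it from the notation. Let $S^0$ and $N$ be the owned examples on which the neuron is initially active and inactive, respectively. We use the time variable $h=\alpha s/n\in[0,d\epsilon]$, and put $H=2\epsilon\sqrt d$. By Lemma~\ref{lem:basic}(b,d), $d\beta_i/dh=(1\pm\iota/n)g_i$ for all $i$, and for owned $i$,
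\begin{equation}\label{eq:dz}
\frac{dz_i}{dh}=\frac{d\beta_i}{dh}+rb_i\frac{dB}{dh}\pm2n\delta,\qquad\Big|\frac{dB}{dh}\Big|\le2n .
\end{equation}
In particular, an owned example that is active stays active during this period. We claim that w.h.p.\ every neuron has the following property.
\begin{quote}
$(*)$ There are a time $h^*\le2H$ and a sign $b$ such that the owned examples that are active at $h^*$ have $\sum_ibb_i\ge1$, and every $i\in N$ with $b_i=-b$ is inactive on $[0,h^*]$.
\end{quote}
Given $(*)$, assign the type $(e_j,b)$. After $h^*$, as long as $F_j$ stays inactive, we have $b\,dB/dh\ge1-\iota$. Since $n\delta\ll r$, \eqref{eq:dz} then gives $dz_i/dh\le-r/2$ on $F_j$ and $dz_i/dh\ge r/2$ on $I_c$. So $F_j$ stays inactive. Also $z_i(h^*)\ge-2H$ for owned $i$, so all of $I_c$ is active by time $2H+5H/r=o(d\epsilon)$. This is (a).

If $\sum_{i\in S^0}b_i\ne0$, then $(*)$ holds with $h^*=0$. Otherwise we call the neuron \emph{tied}. For a tied neuron it suffices to show that one example of $N$ becomes active by time $2H$, while the others have been inactive throughout. We compare $\bw$ with the solution of
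\[
\frac{d\bw^\circ}{dh}\in\mathbf Z-\sum_{l\notin O_j}\partial\sigma(\inner{\bw^\circ,\bx_l})\bx_l,\qquad
\mathbf Z=\sum_{l\in S^0}\bx_l,\qquad\bw^\circ(0)=\bw(0).
\]
This is the subgradient flow of a convex Lipschitz function, so it exists and is unique. For $i\in N$ write $z_i^\circ(h)=\inner{\bw^\circ(h),\bx_i}=z_i(0)+\varphi_i(h)$. The function $\varphi_i$ is $1$-Lipschitz. It depends only on the data, $e_j$, $S^0$ and $(z_l(0))_{l\notin O_j}$. Put $\zeta=4\iota H$ and $\Delta=\sqrt\iota H$, so that $\zeta\ll\Delta\ll H$. We show that w.h.p.\ the following hold for all neurons.
\begin{enumerate}
\item[(E1)] $z_i^\circ(H)>0$ for some $i\in N$.
\item[(E2)] At each $h\le2H$, at most one $i\in N$ has $|z_i^\circ(h)|\le10\Delta$.
\item[(E3)] If $i\in N$ and $z_i^\circ$ first enters $[-3\zeta,\infty)$ at a time $h\le H$, then it reaches $4\zeta$ by time $h+\Delta$.
\end{enumerate}

\emph{Proof of (E1).} Let $\bar\bw=\bw(0)/\norm{\bw(0)}$, and let $\Pi$ be the projection onto $\bar\bw^\perp$. Condition on $e_j$, $\bw(0)$, all $y_i$, $b_i$ and $\inner{\bx_i,\bar\bw}$, and the inputs in $S^0$. W.h.p., for all neurons, we have $|\inner{\bx_i,\bar\bw}|\le C\sqrt{n/d}$ for all $i$, $\norm{\Pi\mathbf Z}^2\ge n/6$, and at least $n/9$ examples of each owned cluster in $N$. These properties are determined by the conditioning. For $i\in N$,
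\[
\inner{\bx_i,\mathbf Z}=\inner{\bx_i,\bar\bw}\inner{\mathbf Z,\bar\bw}+b_i\inner{\Pi\bmu_{e_j},\mathbf Z}+\inner{\Pi\bxi_i,\mathbf Z}.
\]
The first term is at least $-Cn^2/d\ge-\delta$. The second is nonnegative on one of the two clusters. The third terms are independent centered Gaussians of variance at least $n/(6d)\gg\delta^2$. Hence, except with probability $(2/3)^{n/9}\ll1/k$, some $i\in N$ has $\inner{\bx_i,\mathbf Z}\ge\delta$. As in Lemma~\ref{lem:basic}(c), each $\bx_l$ with $l\notin O_j$ has a coefficient of size at most $2(\epsilon+\delta nH)$ in $\bw^\circ(H)-\bw(0)$. Since $\delta H\ge2\epsilon$ and $n^2\delta=o(1)$,
\[
z_i^\circ(H)\ge-\epsilon+\delta H-2n\delta(\epsilon+\delta nH)>0 .
\]

\emph{Proof of (E2) and (E3).} Fix $i\ne l$ in $O_j$, and condition on the data and the other initial preactivations. Then $(z_i(0),z_l(0))$ has density at most $C/(\omega^2\sqrt d)$. The curve $(\varphi_i,\varphi_l)$ is the same for all negative values of this pair. The values that violate (E2) lie within $C\Delta$ of a curve of length at most $4H$, so they have area at most $C\Delta H$. Their probability is at most $C\sqrt\iota\,kd^2$.

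For (E3), condition on all initial preactivations except $z_i(0)$. Let $\tau(x)$ be the first time at which $\varphi_i\ge x$, truncated at $2H$. A violation requires $\tau(x+4\zeta)-\tau(x-3\zeta)\ge\Delta$ at $x=-z_i(0)$. Since $\tau$ is nondecreasing, this difference has integral at most $14\zeta H$ over $x\in\reals$. So the violating values have measure at most $14\zeta H/\Delta=56\Delta$, and probability at most $C\sqrt{\iota k}\,d$. A union bound over neurons and examples leaves a total probability of at most $C\sqrt\iota\,k^2n^2d^2=o(1)$.

\emph{Breaking the tie.} By (E1), there is a first time $h_1\le H$ at which some $i\in N$ has $z_i^\circ\ge-3\zeta$. Fix this $i$. As long as $h\le2H$ and $N\setminus\{i\}$ is inactive in the true flow, monotonicity of $\partial\sigma$ gives $\frac d{dh}\norm{\bw-\bw^\circ}\le2\iota+2\,d\beta_i/dh$. Thus
\begin{equation}\label{eq:close}
\norm{\bw-\bw^\circ}\le\zeta+2\beta_i .
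\end{equation}
By continuity, all of $N$ is therefore inactive on $[0,h_1]$, and $\beta_i(h_1)=0$. On $[h_1,h_1+\Delta]$ we have $|z_i^\circ|\le2\Delta$. So (E2) and continuity give $z_l^\circ<-10\Delta$ for $l\in N\setminus\{i\}$. Since $\beta_i\le2\Delta$ on this interval, \eqref{eq:close} keeps these examples inactive.

Now write $\bw-\bw^\circ=\beta_i\bx_i+\mathbf d_1+\mathbf d_2$. Here $\mathbf d_1$ is the contribution of $S^0$, so $\norm{\mathbf d_1}\le\zeta$, and $\mathbf d_2$ is spanned by the inputs outside $O_j$. By \eqref{eq:close}, $\norm{\mathbf d_2}\le2\zeta+4\beta_i$. Also $|\inner{\mathbf d_2,\bx_i}|\le2\sqrt n\delta\norm{\mathbf d_2}$. Hence $z_i\ge z_i^\circ-3\zeta$, and by (E3) example $i$ becomes active by time $h_1+\Delta$. This proves $(*)$.

It remains to prove (c). Under a uniform pattern, each sign of $\sum_{i\in S^0}b_i$ has probability bounded below in terms of $M$, by the central limit theorem. A tie has probability $O(n^{-1/2})$, and so does the event that flipping one given coordinate changes the sign. The true law is within $o(1)$ of uniform. So (c) follows from Hoeffding's inequality over the $k\gg\log n$ neurons and a union bound over $i$.
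\end{proof}

For a neuron $j$ of type $c=(y,b)$, put $B_j^+=bB_j$. We say that the flow is \emph{frozen} at a given time if every neuron $j$ is active on the cluster of its type and inactive on $F_j$. Let $\bar s\in(s_0,\infty]$ be the first time after $s_0$ at which this fails. Up to time $\bar s$ we have $\beta_{ji}=0$ for $i\in F_j$. Since $\delta\ll r$, Equation~\eqref{eq:z} and Lemma~\ref{lem:basic}(e) give the following, for every constant $\kappa>0$:
\begin{equation}\label{eq:boot}
\text{if }\bar s<\infty,\text{ then }B_j^+(\bar s)<\kappa A_j(\bar s)\text{ for some }j.
\end{equation}
Indeed, otherwise the flow would still be frozen at $\bar s$.

Let $\gamma=\sqrt{3/(8n)}$. On $[s_0,\bar s)$ we have $q_i\le\sum_{j:\,i\in S_j}a_j\sigma(z_{ji})$, and therefore
\begin{equation}\label{eq:upper}
\nu R\le\bar q\le\frac{1+o(1)}n\sum_ja_j\norm{\bw_j}\sqrt{|S_j|}\le(1+o(1))\gamma R .
\end{equation}

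\subsubsection{A bounded number of doublings}

\begin{lemma}\label{lem:middle}
For every fixed $T\ge1$ we have $\bar s>T\sqrt n$. There is a constant $\kappa=\kappa(M,T)>0$ such that $B_j^+\ge\kappa A_j$ on $[s_0,T\sqrt n]$ for all $j$. Moreover, $R(T\sqrt n)\ge(\pi_0\rho/40)e^{2\gamma T\sqrt n}$.
\end{lemma}

\begin{proof}
We return to the time $t$, and start at the moment when $s=s_0$.

\emph{A reduced system.} For each cluster $c$, consider
\begin{gather*}
\dot P_c=\hat a_c\hat\lambda_c,\qquad\dot N_c=\hat a_c\hat\lambda_{\bar c},\qquad
\dot{\hat a}_c=\tfrac n4\hat\lambda_cP_c+\tfrac n8\hat\lambda_{\bar c}N_c,\qquad\dot{\hat\Lambda}_c=\hat\lambda_c,\\
\text{where}\quad\hat\lambda_c=-\ell'(\hat q_c),\qquad\hat q_c=k_c\hat a_cP_c+\tfrac12k_{\bar c}\hat a_{\bar c}N_{\bar c}.
\end{gather*}
The initial values are $\hat a_c=\alpha$, $P_c=N_c=\alpha s_0/n$ and $\hat\Lambda_c=s_0/n$. Here $P_c$ and $N_c$ model the coefficients of a neuron of type $c$ on $I_c$ and on $S_j\cap I_{\bar c}$. We view $\hat\blam,\hat\bLam,\hat{\mathbf q}$ as vectors in $\reals^n$ that are constant on clusters.

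Let $\hat s=\frac n4\sum_c\hat\Lambda_c$ and $u=(s+\hat s)/\sqrt n$. We work on the interval where $s\le\min\{\bar s,T\sqrt n\}$ and $\hat s\le2T\sqrt n$. Since $\hat a_c$ is increasing, $P_c,N_c\le4\hat a_c\hat s/n$, and hence $\frac d{dt}\log\hat a_c\le C\hat s\dot{\hat s}/n$. So $\hat a_c=O(\alpha)$. Also $\int(\norm{\blam}+\norm{\hat\blam})\,dt=O(1)$, by Lemma~\ref{lem:early}(a) and $\norm{\hat\blam}\le C\dot{\hat s}/\sqrt n$.

The reduced system preserves the tilt. Let $V_c=k_c\hat a_c(P_c-N_c/2)$, and observe that
\[
\hat q_c-\hat q_{\bar c}=V_c-V_{\bar c}.
\]
If $0<V_c\le V_{\bar c}$, then $\hat\lambda_c\ge\hat\lambda_{\bar c}$, and so $\dot V_c\ge k_c\hat a_c^2(\hat\lambda_c-\hat\lambda_{\bar c}/2)\ge\pi_0\rho(\hat\lambda_c+\hat\lambda_{\bar c})/4$. With the initial values, this gives $\min\{V_c,V_{\bar c}\}\ge\pi_0\rho(\hat\Lambda_c+\hat\Lambda_{\bar c})/4$. Therefore
\begin{equation}\label{eq:tilt}
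P_c-N_c/2=\Omega(\alpha\hat\Lambda_c).
\end{equation}

\emph{Comparison on average.} Let $\bbeta_j=(\beta_{ji})_{i\in S_j}$ and $X=(a_j,\bbeta_j)_{j\in[k]}$. Define $\hat X$ by giving each neuron of type $c$ the values $(\hat a_c,\hat\bbeta_j)$, where $\hat\bbeta_j$ equals $P_c$ on $I_c$ and $N_c$ on $S_j\cap I_{\bar c}$. Consider the quadratic forms $f_i(X)=\sum_{j:\,i\in S_j}a_j\beta_{ji}$. They satisfy $\norm{\mathbf f(Y)}\le\norm Y^2/2$ for every $Y$.

Before $\bar s$, each neuron $j$ is active on all of $S_j$, by Lemma~\ref{lem:early}(b). Also $rA_j=o(\alpha s/n)$. So Lemma~\ref{lem:basic}(e) gives
\[
\Big\|\dot X-\sum_i\lambda_i\nabla f_i(X)\Big\|=o(\sqrt\rho)\,u\dot u,\qquad|q_i-f_i(X)|=o(\rho u/\sqrt n).
\]
By Lemma~\ref{lem:commit}(b,c), the same estimates hold for $\hat X,\hat\blam,\hat{\mathbf q}$. Since each $f_i$ is quadratic,
\[
\Big\langle X-\hat X,\sum_i\big(\lambda_i\nabla f_i(X)-\hat\lambda_i\nabla f_i(\hat X)\big)\Big\rangle
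=\inner{\blam-\hat\blam,\mathbf f(X)-\mathbf f(\hat X)}+\inner{\blam+\hat\blam,\mathbf f(X-\hat X)}.
\]
Convexity of $\ell$ gives $\inner{\blam-\hat\blam,\mathbf q-\hat{\mathbf q}}\le0$. Also $\norm{\blam}_1+\norm{\hat\blam}_1\le2\sqrt n\,\dot u$. So the first term on the right is at most $o(\rho)u\dot u$. Hence $E=\norm{X-\hat X}^2$ satisfies
\[
\dot E\le(\norm{\blam}+\norm{\hat\blam}+u\dot u)E+o(\rho)u\dot u .
\]
Initially $E=o(\rho u^2)$, because $\beta_{ji}(s_0)=(1+o(1))\alpha s_0/n$ on $S_j$ by Lemma~\ref{lem:commit}(a), and $|a_j(s_0)-\alpha|\le C\alpha s_0^2$ by \eqref{eq:bal}. By Gr\"onwall's inequality, $E=o(\rho u^2)$ throughout.

\emph{Comparison of the accumulated gradients.} Fix $c$, and restrict all vectors to $I_c$. Let $D_c$ and $\mathbf Y_c$ be the averages of $a_j-\hat a_c$ and of $\bbeta_j-\hat\bbeta_j$ over the neurons of type $c$. Both have norm at most $\sqrt{E/k_c}=o(\alpha u)$, and
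\[
\blam-\hat\blam=(\dot{\mathbf Y}_c-D_c\blam)/\hat a_c .
\]
Integrate this, treating the first term by parts, and use that $\hat a_c\ge\alpha$ is monotone. Together with Lemma~\ref{lem:basic}(d) for the initial value, we obtain on all of $[n]$ that
\begin{equation}\label{eq:Lam}
\norm{\bLam-\hat\bLam}=o(u).
\end{equation}
In particular $\hat s=(1+o(1))s$, so the restriction on $\hat s$ is never reached. Also $\hat\Lambda_c=\Omega(s/n)$, by Lemma~\ref{lem:early}(a).

\emph{Comparison for each neuron.} Let $j$ have type $c$. By \eqref{eq:bal} and Lemma~\ref{lem:basic}(c), $a_j=(\alpha^2+\norm{\bbeta_j}^2)^{1/2}+o(\alpha u)$. The same relation holds between $\hat a_c$ and $\hat\bbeta_j$, because $\hat a_c^2-\frac n4P_c^2-\frac n8N_c^2$ is conserved. So $|a_j-\hat a_c|\le\norm{\bbeta_j-\hat\bbeta_j}+o(\alpha u)$. On the coordinates $S_j$,
\[
\tfrac d{dt}(\bbeta_j-\hat\bbeta_j)=(a_j-\hat a_c)\blam+\hat a_c(\blam-\hat\blam).
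\]
By \eqref{eq:Lam} and integration by parts, the integral of the last term has norm $o(\alpha u)$. Gr\"onwall's inequality now gives $\norm{\bbeta_j-\hat\bbeta_j}=o(\alpha u)$ for \emph{every} $j$. With \eqref{eq:tilt},
\[
B_j^+=\tfrac n4(P_c-N_c/2)+o(\alpha s)=\Omega(\alpha s)=\Omega(A_j).
\]
By \eqref{eq:boot}, it follows that $\bar s>T\sqrt n$.

\emph{Growth of the norm.} Let $s=T\sqrt n$. By \eqref{eq:Lam}, each neuron $j$ of type $c$ has $\int_{s_0}^sp(S_j)=\frac n4\hat\Lambda_c+\frac n8\hat\Lambda_{\bar c}+o(s)$. The average of the right side over the four clusters is $(3/8+o(1))s$. Choose $c$ attaining at least the average. Apply Lemma~\ref{lem:growth} to each neuron of type $c$, with $\bu$ the least-norm solution of $\inner{\bu,\bx_i}=\one(i\in S_j)$ for all $i$. Since $\norm{\bu}=(1+o(1))\sqrt{3n/8}$, we get $a_j\ge(\alpha/4)e^{\gamma s-o(1)}$. Summing $a_j^2/2$ over these neurons gives the bound on $R$.
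\end{proof}

\subsubsection{The flow stays frozen forever}

Let $m_c$ be the sum of $a_j^2$ over the neurons of type $c$.

\begin{lemma}\label{lem:late}
Fix a sufficiently small constant $\eta>0$. Then $\bar s=\infty$, and there is $s_1=O(\sqrt n)$ such that the following hold.
\begin{enumerate}
\item[(a)] For $s\ge s_1$, we have $(1-2\eta)\gamma\le q_{\min}/R\le(1+\eta)\gamma$, and $m_c\ge R/5$ for all $c$.
\item[(b)] $\int_J\norm{\bp}\le C(1+\gamma|J|)$ for every interval $J\subset[s_1,\infty)$.
\item[(c)] For all $j$ and all sufficiently large $s$, we have $B_j^+\ge A_j/25$ and $\sqrt n\,a_j/C\le A_j\le C\sqrt n\,a_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The margin becomes nearly $\gamma$.} We have $(\log R)'=2\nu$ and $\rho/3\le R(s_0)\le\rho$. So Lemma~\ref{lem:middle} gives $\int_{s_0}^{T\sqrt n}(\gamma-\nu)\le\frac12\log(40/\pi_0)$. By \eqref{eq:upper}, the integrand is at least $-o(\gamma)$. Hence the same bound holds on every subinterval, up to $o(1)$. For a large constant $T=T(M,\eta)$, there is thus a time $s_1\in[T\sqrt n/2,T\sqrt n]$ at which $\nu\ge(1-\eta)\gamma$ and $R\ge\rho/\eta$.

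Since $\gamma\rho\gg\log n$, Lemmas~\ref{lem:early}(c) and~\ref{lem:mono} give $Q/R\ge(1-2\eta)\gamma$ at $s_1$. Define
\[
D=\frac{\norm{\btheta'-\nu\btheta}}{\gamma\sqrt R}.
\]
By Lemma~\ref{lem:mono} and \eqref{eq:upper}, on $[s_1,\bar s)$ we have
\begin{equation}\label{eq:sandwich}
(1-2\eta)\gamma\le\frac QR\le\frac{q_{\min}}R\le\nu\le(1+\eta)\gamma,\qquad\text{and}\qquad\gamma\int_{s_1}^{\bar s}D^2\le3\eta .
\end{equation}
Also $R$ is increasing there, so $\sum_ja_j^2\le R+\rho/2\le(1+\eta/2)R$. We work on this interval.

\emph{An elementary inequality.} Write $\mathbb E_i$ for the average over $i\in[n]$. Let $x_i,x_i^*,\vartheta_i\ge0$ satisfy $x_ix_i^*\ge1-\vartheta_i$. Suppose that $\mathbb E_ix_i$ and $\mathbb E_ix_i^*$ are at most $1+\eta_0$, and that $\mathbb E_i\vartheta_i\le\eta_0\le1$. Then
\begin{equation}\label{eq:elem}
\mathbb E_i|x_i-1|\le6\sqrt{\eta_0}.
\end{equation}
Indeed, $\sqrt{x_ix_i^*}\ge1-\vartheta_i$. This gives $\mathbb E_i(\sqrt{x_i}-\sqrt{x_i^*})^2\le4\eta_0$ and $\mathbb E_i|\sqrt{x_ix_i^*}-1|\le3\eta_0$. The first of these and Cauchy--Schwarz give $\mathbb E_i|x_i-\sqrt{x_ix_i^*}|\le3\sqrt{\eta_0}$.

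\emph{The four types have nearly equal mass.} Let $K_i=\sum_{j:\,i\in S_j}a_j^2$ and $U_i^2=\sum_{j:\,i\in S_j}\sigma(z_{ji})^2$. By Lemma~\ref{lem:commit}(b) and $\sum_j\norm{\bw_j}^2\le R$, the numbers $8K_i/(3R)$ and $nU_i^2/R$ both have average at most $1+\eta$. Their product is at least $(1-2\eta)^2$, because $(1-2\eta)\gamma R\le q_i\le\sqrt{K_i}\,U_i$. So \eqref{eq:elem} gives $\mathbb E_i|K_i-3R/8|\le C\sqrt\eta R$.

The average of $K_i$ over $I_c$ is $m_c+(1/2+o(1))m_{\bar c}$. Solving the resulting pair of equations for $c$ and $\bar c$ gives $m_c=(1/4\pm C\sqrt\eta)R\ge R/5$. Each neuron is active on the cluster of its type, so
\[
R\norm{\bp}^2/10\le\tfrac12\sum_cm_c\sum_{i\in I_c}p_i^2\le\norm{\btheta'}^2\le(3+D^2)\gamma^2R .
\]
Thus $\norm{\bp}\le C\gamma(1+D^2)$. By \eqref{eq:sandwich}, the bound in (b) holds for $J\subset[s_1,\bar s)$. By Lemma~\ref{lem:basic}(a), each $a_j$ then varies by at most an absolute constant factor on any such interval of length at most $2/\gamma$.

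\emph{The vector $\bp$ is nearly uniform when $D$ is small.} Let $\mathbf d_j=\bw_j'-\nu\bw_j$, so that $\sum_j\norm{\mathbf d_j}^2\le D^2\gamma^2R$. For $i\in S_j$, Lemma~\ref{lem:basic}(b) gives $\nu\sigma(z_{ji})\le a_j(p_i+2r)+|\inner{\mathbf d_j,\bx_i}|$. Multiplying by $a_j$ and summing over these $j$,
\[
(1-2\eta)^2\gamma^2R\le\nu q_i\le K_i(p_i+2r)+\sum_ja_j|\inner{\mathbf d_j,\bx_i}| .
\]
The average of the last sum over $i$ is at most $\frac2{\sqrt n}\sum_ja_j\norm{\mathbf d_j}\le CD\gamma^2R$. Divide by $\gamma^2R=3R/(8n)$, and apply \eqref{eq:elem} to $n(p_i+2r)$ and $8K_i/(3R)$. Since $nr=o(1)$, for small $D$ we get
\[
\sum_i|p_i-1/n|\le C\sqrt{\eta+D}.
\]
So there is an absolute constant $D_0>0$ such that, whenever $D\le D_0$, every neuron $j$ of every type $c$ satisfies
\[
(B_j^+)'\ge a_j\big(p(I_c)-p(S_j\cap I_{\bar c})\big)\ge a_j/10 .
\]
At all other times $(B_j^+)'\ge-a_j$.

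\emph{The tilt is never reversed.} By \eqref{eq:sandwich}, the times with $D>D_0$ have total length at most $3\eta/(D_0^2\gamma)$. Let $J\subset[s_1,\bar s)$ be an interval with length in $[1/\gamma,2/\gamma]$. Since $a_j$ varies on $J$ by an absolute constant factor, for small $\eta$ we obtain $\int_J(B_j^+)'\ge\frac1{20}\int_Ja_j$.

Lemma~\ref{lem:middle}, applied with $T+2$, shows that $\bar s>s_1+1/\gamma$. So for every finite $s\in[s_1+1/\gamma,\bar s]$ we can partition $[s_1,s)$ into such intervals, and
\[
B_j^+(s)\ge\kappa A_j(s_1)+\big(A_j(s)-A_j(s_1)\big)/20 .
\]
By \eqref{eq:boot}, $\bar s=\infty$. This proves (a) and (b).

Since $A_j\to\infty$, we also get $B_j^+\ge A_j/25$ for large $s$. Then $A_j\le25\sqrt n\norm{\bbeta_j}\le C\sqrt n\norm{\bw_j-\bw_j(0)}\le C\sqrt n\,a_j$. Conversely, $A_j(s)\ge\int_{s-1/\gamma}^sa_j\ge\sqrt n\,a_j(s)/C$. This proves (c).
\end{proof}

\subsubsection{Margin and test error}

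By Lemma~\ref{lem:early} and Theorem~\ref{thm:known}, the loss tends to zero and the flow converges in direction to a KKT point $\tilde\btheta$. Put $\tilde R=\frac12\norm{\tilde\btheta}^2$. By homogeneity, $1/\tilde R=\lim_{s\to\infty}q_{\min}/R$. So Lemma~\ref{lem:late}(a) and Appendix~\ref{app:opt} give
\[
\frac{\norm{\btheta^*}^2}{\norm{\tilde\btheta}^2}=\frac{R^*}{\tilde R}=(1\pm3\eta)\gamma\sqrt{2n}=(1\pm3\eta)\frac{\sqrt3}2 .
\]

Fix a cluster $c=(y,b)$. By Lemma~\ref{lem:random}(a), neurons with $e_j=y$ have $\inner{\bw_j,\bmu_y}=rB_j\pm2\delta A_j$. By Lemma~\ref{lem:basic}(c), the other neurons have $|\inner{\bw_j,\bmu_y}|\le3\delta A_j$. For large $s$, Lemma~\ref{lem:late}(a,c) and $\delta\ll r$ yield
\[
y\Phi(\btheta;b\bmu_y)\ge\Big(\frac r{25}-2\delta\Big)\sum_{j\text{ of type }c}a_jA_j-3\delta\sum_ja_jA_j\ge\frac{r\sqrt nR}C .
\]
Passing to the limit, $y\Phi(\tilde\btheta;b\bmu_y)\ge r\sqrt n\tilde R/C$.

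The function $\bxi\mapsto y\Phi(\tilde\btheta;b\bmu_y+\bxi)$ is $\tilde R$-Lipschitz. Under $N(0,I_d/d)$, its mean differs from its value at $\mathbf 0$ by at most $\sum_j|\tilde v_j|\norm{\tilde\bw_j}/\sqrt d\le\tilde R/\sqrt d\ll r\sqrt n\tilde R$. Gaussian concentration gives $\err(\tilde\btheta)\le\exp(-r^2nd/C)$. In the original scaling $r^2nd=n\norm{\bmu}^4/d$, which tends to infinity by Assumption~\ref{ass}. Since $M$ is arbitrarily large and $\eta$ is arbitrarily small, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

We keep the notation of Appendix~\ref{app:main}. By Lemmas~\ref{lem:early}(a) and~\ref{lem:late}(b), we may take $\Gamma=C\log n$ in Lemma~\ref{lem:persist}, so $\chi\ge n^{-C}$. Choose $C_1$ so that $nr\ll\chi^2$. Then the lemma applies. Each neuron $j$ is therefore active on all of $S_j$ for all $s\ge s_0$, and $\beta_{ji}\ge\chi A_j-A_j(s_0)$ for $i\in S_j$.

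By \eqref{eq:bal}, $\norm{\tilde\bw_j}=|\tilde v_j|$. Suppose that neuron $j$ is nonzero in $\tilde\btheta$, so that $a_j\to\infty$. By \eqref{eq:kkt} and linear independence of the inputs, $\beta_{ji}/a_j\to\tilde\lambda_i\tilde g_{ji}$ as $s\to\infty$. There are three cases.
\begin{itemize}
\item If $i\in S_j$, then \eqref{eq:z} gives $z_{ji}\ge\chi A_j/3$ for large $s$. By Lemma~\ref{lem:late}(c), $\inner{\tilde\bw_j,\bx_i}>0$. So $\tilde g_{ji}=1$ and $\tilde\lambda_i\ge\chi$.
\item If $i\in F_j$, the limit is $0$.
\item If $i\notin O_j$, the limit is at most $C\delta\sqrt n$, by Lemmas~\ref{lem:basic}(c) and~\ref{lem:late}(c).
\end{itemize}
Every type has a nonzero neuron, because $m_c\ge R/5$. Hence $\tilde\lambda_i\ge\chi$ for all $i$. Taking norms in \eqref{eq:kkt} gives $\sum_{i\in S_j}\tilde\lambda_i^2=1\pm Cnr$. So each nonzero neuron of type $c$ satisfies
\begin{equation}\label{eq:slab}
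\sum_{i\in I_{\bar c}}\tilde\lambda_i^2\,\one(z_{ji}(0)<0)=\sum_{i\in I_c\cup I_{\bar c}}\tilde\lambda_i^2-1\pm Cnr .
\end{equation}

Fix any weights on $I_{\bar c}$ that are all at least $\chi^2$, and any interval of length less than $\chi^2$. The subsets whose total weight lies in the interval form an antichain. By Sperner's theorem they are an $O(n^{-1/2})$ fraction of all subsets, as observed by \citet{erdos}. By Lemma~\ref{lem:random}, the corresponding initial patterns have probability $o(1)$, uniformly over the weights and the interval.

These sets of patterns are slabs in $\reals^n$, and slabs have VC dimension $O(n)$. Given the data, the $k\gg n$ initial patterns are i.i.d. By the VC uniform convergence theorem, w.h.p.\ every such slab contains only $o(k)$ of them. This applies in particular to the four slabs in \eqref{eq:slab}. So $\tilde\btheta$ has $o(k)$ nonzero neurons.

Let $\btheta^*$ be a two-neuron global optimum, placed on two neurons that are zero in $\tilde\btheta$. For $\tau\in[0,1]$ let $\btheta_\tau=\sqrt{1-\tau}\,\tilde\btheta+\sqrt\tau\,\btheta^*$. Then $\Phi(\btheta_\tau;\cdot)=(1-\tau)\Phi(\tilde\btheta;\cdot)+\tau\Phi(\btheta^*;\cdot)$, so $\btheta_\tau$ is feasible. Its squared norm is $(1-\tau)\norm{\tilde\btheta}^2+\tau\norm{\btheta^*}^2$, which is strictly decreasing by Theorem~\ref{thm:main}. \qed

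\subsection{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

By Lemma~\ref{lem:early} and Theorem~\ref{thm:known}, the loss tends to zero and the flow converges in direction to a KKT point $\tilde\btheta$. Put $\tilde R=\frac12\norm{\tilde\btheta}^2$.

By Lemma~\ref{lem:random}, a neuron has sign $y$ and is initially active on all of class $y$ with probability $2^{-n/2-o(n)}$. Since $k\ge2^n$, w.h.p.\ there is such a neuron $j_y$ for each $y$. Since $\norm{\bp}\le1$, we may take $\Gamma=2W$ in Lemma~\ref{lem:persist}. For large $C_2$, the assumption $r\le n^{-C_2\sqrt n}$ gives $r\le\chi/4$. So $j_y$ is active on all of class $y$ forever.

Apply Lemma~\ref{lem:growth} to $j_y$, with $S=O_{j_y}$ and $\bu=\bu_y$. Since $a_{j_y}\le\sqrt{2R}$,
\[
\int_{s_0}^sp(O_{j_y})\le\norm{\bu_y}\log\big(4\sqrt{2R(s)}/\alpha\big).
\]
Summing over $y$ gives $s-s_0\le R^*\log(4\sqrt{2R(s)}/\alpha)$. Hence
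\[
\liminf_{s\to\infty}\frac{\log R(s)}{2s}\ge\frac1{R^*}.
\]
On the other hand, $(\log R)'=2\nu$. Since $R\to\infty$, Lemma~\ref{lem:mono} gives $\lim_{s\to\infty}\nu=\lim_{s\to\infty}q_{\min}/R=1/\tilde R$. Therefore $\tilde R\le R^*$, and $\tilde\btheta$ is a global optimum. The bound on its test error follows from Theorem~\ref{thm:opt}. \qed

\end{document}
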